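# The Best Training Data for Test-Time Scaling: A Determinant Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear transformer trained for in-context weight prediction can refine its answer through a chain of thought (CoT). Javanmard, Mirzasoleiman and Mirrokni (2025) relate the length of this chain to the smallest eigenvalue of the target's feature covariance, and recommend training on hard tasks that resemble the target. We ask how short the chain can be when the training tasks may be designed freely. We determine the optimal convergence rate over all training mixtures exactly. It depends on the target only through its *determinant*, unless the target is isotropic, and it is approached by tasks with two skills each. Above a sharp threshold on the training context length, two reasoning steps solve a generic hard target to any accuracy in the limit of long test prompts. A nearly matching law holds with test prompts of polynomial length. In particular, there are targets for which easy training tasks give a polynomially long chain, whereas training on the target itself requires an exponentially long one.

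## 1 Introduction

The benefit of longer reasoning depends on what a model was trained on. Javanmard et al. (2025) make this dependence explicit for one layer of linear self-attention (LSA) in linear regression. A task is a feature covariance, its eigenvectors are its skills, and its hardness is its trace divided by its smallest nonzero eigenvalue. A model trained on a target of hardness $H$, with $n$ examples per prompt, needs about $1+H/n$ reasoning steps to reduce its error by a constant factor. When several tasks are available, they propose weighting them so that their average covariance approximates the target.

That proposal treats the target as the ideal training distribution, which leaves three questions open.

- (i) What is the best test-time scaling law that any training mixture can deliver?
- (ii) Does it require hard training tasks?
- (iii) Can it be realized with test prompts of moderate length?

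We answer them without changing the architecture or the loss. The starting point is that tasks with different eigenbases teach the model a *non-symmetric* preconditioner. The context length restricts the eigenvalues of this matrix, but its eigenvectors are almost unrestricted. Suitable eigenvectors let the strong skills of the target compensate for the weak ones.

The **main contributions** are organized as follows.

- (a) Section 3 computes the preconditioner learned from a mixture and proves two barriers. Commuting tasks need order $H/n$ steps. Chains that never increase the error need order $\sqrt{H/(dn)}$ steps in dimension $d$.
- (b) Section 4.1 shows that, for every non-isotropic target $\Sigma$ of unit trace with $d\ge3$, the optimal contraction factor per step is
$$\Big(1-n\Big(\frac{\det\Sigma}{n+2}\Big)^{1/d}\Big)_+ .$$
A determinant law also holds when all training tasks must be easy.
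- (c) Sections 4.2 and 4.3 treat finite chains and finite test prompts. They give the two-step result and the exponential separation.

All proofs are in Appendix A.

## 2 Related Work

Three lines of work are close to ours. The first concerns the model. Zhang et al. (2024) computed the preconditioner learned by LSA, also for random diagonal covariances, and Huang et al. (2025) studied weight prediction with CoT. Our setting and hardness measure come from Javanmard et al. (2025). Their later work (2026) selects post-training data by matching the target on a subspace. Takanami and Pehlevan (2026) treat isotropic features and finitely many training prompts. There the learned matrix is non-symmetric because of estimation error, which can cause overthinking. Cai and Cao (2026) obtain heavy-ball acceleration from a different training procedure. Letey et al. (2025) observe that pretraining on the test distribution can be suboptimal, for a single forward pass and shifts in the regression weights. To our knowledge, the optimum over mixtures of feature covariances has not been studied.

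The second is acceleration by breaking symmetry. A non-reversible drift improves the rate of a Gaussian diffusion from the smallest eigenvalue to the arithmetic mean (Hwang et al., 1993; Lelièvre et al., 2013). Lifting a Markov process gains at most a square root (Chen et al., 1999; Eberle and Lörler, 2024). Theorem 4.1 and Proposition 3.2(b) are analogous, under the different constraint that the matrix must be learned from data.

The third supplies our tools: the factorization theorem of Sourour (1986), pole placement (Wonham, 1967), and the standard small-gain argument. Finite test prompts require a factorization with norm and resolvent bounds independent of the condition number, which we construct.

## 3 In-context Learning from a Mixture of Tasks

### 3.1 Weight prediction and the learned preconditioner

Throughout, $d\ge3$ and $\|\cdot\|$ is the Euclidean or operator norm. A *task* is a positive semidefinite $d\times d$ matrix $\Lambda$ of unit trace. Its hardness $\mathsf{Hard}(\Lambda)$ is the reciprocal of its smallest nonzero eigenvalue. A *mixture* $\pi$ is a finite list of tasks $\Lambda_\ell$ with probabilities $\pi_\ell$. We write
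$$M_1=\sum_\ell\pi_\ell\Lambda_\ell,\qquad M_2=\sum_\ell\pi_\ell\Lambda_\ell^2,$$
and require $M_1\succ0$.

A training prompt consists of $n$ pairs $(x_i,\langle w,x_i\rangle)$, where $w\sim\mathsf N(0,I)$ is independent of the features. Let $\hat\Lambda=\frac1n\sum_ix_ix_i^\top$. In the LSA model of Javanmard et al. (2025, Section 3), gradient descent changes a single $d\times d$ block of parameters, which we call $A$ after rescaling. One application of the layer updates the estimate of $w$ by
$$w_{j+1}=w_j-A\hat\Lambda(w_j-w),\qquad w_0=0. \tag{3.1}$$
Training minimizes the one-step population loss
$$\tfrac12\mathbb E\|w_1-w\|^2=\tfrac12\mathbb E\|A\hat\Lambda-I\|_F^2. \tag{3.2}$$
We use no other property of the model.

There are two ways to sample from a mixture. In *prompt-level mixing*, one index $\ell$ is drawn for each prompt, and its features are i.i.d. $\mathsf N(0,\Lambda_\ell)$. This is the rule described in Section 4 of Javanmard et al. (2025). In *example-level mixing*, a new index is drawn for every feature. This is the rule that produces their formula (4.1). We set $\theta=1$ for the first rule and $\theta=2/(n+1)$ for the second. For numbers and for matrices, define
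$$\gamma(z)=\frac{1+(n+1)z}{n}.$$

**Proposition 3.1.** *The unique minimizer of (3.2) is $A=\Gamma_\pi^{-1}$, where*
$$\Gamma_\pi=\gamma(Z_\pi),\qquad Z_\pi=(1-\theta)M_1+\theta M_2M_1^{-1}.$$
*The eigenvalues of $Z_\pi$ are real and positive, and their sum is at least one. If all tasks have hardness at most $h$, each eigenvalue is at least $\theta/h$.*

The unit-trace convention follows the task selection analysis of Javanmard et al. (2025), and it matters. Without it, $d$ rescaled rank-one tasks could teach any positive definite preconditioner.

### 3.2 Test-time chain-of-thought

The target is a positive definite task. We choose coordinates so that $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d$, and put $H=\mathsf{Hard}(\Sigma)=1/\sigma_d$. A test prompt has $m$ features drawn from $\mathsf N(0,\Sigma)$, with empirical covariance $\hat\Sigma$. After $k$ applications of (3.1), the error is
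$$\mathcal E_k=\mathbb E_w\|w_k-w\|^2=\big\|(I-\Gamma_\pi^{-1}\hat\Sigma)^k\big\|_F^2 .$$
We write $m=\infty$ for the case $\hat\Sigma=\Sigma$. Then $\mathcal E_k^{1/(2k)}$ tends to the spectral radius $\rho(\pi)$ of $I-\Gamma_\pi^{-1}\Sigma$, which we call the *rate*.

Training on the target gives $\Gamma_\pi=\gamma(\Sigma)$, and hence
$$\rho=1-\frac{n}{n+1+H}. \tag{3.3}$$
This is the rate in Corollary 3.5 of Javanmard et al. (2025). The next result shows what a large improvement must involve.

**Proposition 3.2.** *Let $m=\infty$, under either mixing rule.*

*(a) If $\Gamma_\pi$ is symmetric, in particular if the training tasks commute, then $\mathcal E_k\ge(1-n/H)_+^{2k}$. For finite $m$ this holds with $2n$ in place of $n$, with probability at least $1/2$.*

*(b) If a reasoning step never increases the error, that is, if $\|I-\Gamma_\pi^{-1}\Sigma\|\le1$, then $\mathcal E_k\ge\big(1-k\sqrt{2dn/H}\big)_+^2$.*

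*(c) Every mixture has $\mathcal E_1\ge(1-dn/H)_+^2$.*

## 4 Task Design for Training

### 4.1 The optimal scaling law

Define the *geometric hardness* $G$ of the target, and the associated speed $\mu_*$, by
$$G=\frac{\operatorname{tr}\Sigma}{(\det\Sigma)^{1/d}},\qquad \mu_*=\frac{n}{(n+2)^{1/d}\,G}.$$
We always have $d\le G\le H$.

**Theorem 4.1.**

*(a) Under either mixing rule, every mixture satisfies $\mathcal E_k\ge(1-\mu_*)_+^{2k}$ for all $k$ when $m=\infty$. For finite $m$ this holds with $2\mu_*$ in place of $\mu_*$, with probability at least $1/2$.*

*(b) Let $\Sigma\ne I/d$. Under prompt-level mixing,*
$$\inf_\pi\rho(\pi)=(1-\mu_*)_+ .$$
*The same holds under example-level mixing if $\mu_*\le1$. In both cases the infimum is approached by mixtures of $d-1$ tasks of rank two.*

*(c) Let $\Sigma\neq I/d$, $h>2$ and $n_h=nh/(n+h+1)$. Under prompt-level mixing, the infimum $\rho_h$ over mixtures of tasks of hardness at most $h$ satisfies*
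$$\Big(1-\frac{n_h}{G}\Big)_+\le\rho_h\le\Big(1-\frac{n_h}{(h-1)^{1/d}\,G}\Big)_+ .$$

Thus the best data replace the smallest eigenvalue in (3.3) by the geometric mean of the eigenvalues. By (c), a cap on the hardness of the training tasks acts like a cap on the context length, since $n_h$ is of order $\min(n,h)$. Tasks much harder than $n$ add little, however hard the target is.

The lower bound comes from a determinant. To attain it, we construct a preconditioner for which all eigenvalues of $\Gamma^{-1}\Sigma$ coincide, and teach its eigenvectors through two-skill tasks.

**Remark (When is the target its own best training task?).** Under prompt-level mixing, this happens exactly when $\Sigma=I/d$. In that case $\operatorname{tr}\Gamma_\pi\ge(n+1+d)/n$ forces an eigenvalue of $\Gamma_\pi^{-1}\Sigma$ into $(0,n/(n+1+d)]$, so (3.3) is optimal. For any other target, the smallest eigenvalue of $\gamma(\Sigma)^{-1}\Sigma$ is less than one and less than the geometric mean of the eigenvalues, which is at most $\mu_*$. So (3.3) is strictly suboptimal.

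**Remark (Easy tasks).** Proposition 4.3 of Javanmard et al. (2025) supports hard training tasks. It assumes that $\sigma_{\min}(\Gamma)$ approximates $\sigma_{\min}(\Sigma)$, which our results show is unnecessary for fast convergence. It also counts zero eigenvalues towards hardness. We use the smallest nonzero eigenvalue, as they do in their Section 3.4 and in their experiments.

### 4.2 Two steps of reasoning

When $\mu_*<1$, Theorem 4.1(a) keeps the error of any chain of fixed length away from zero. Above this threshold, two steps typically suffice.

**Theorem 4.2.** *Consider prompt-level mixing with $m=\infty$. If $\Sigma$ has distinct eigenvalues, $H>n$ and $\mu_*>1$, then $\inf_\pi\mathcal E_2=0$.*

Suppose in addition that $H\gg dn$. By Proposition 3.2(c), no training data make one step accurate. By Proposition 3.2(b), the first step of an accurate two-step chain must increase the error for some $w$. An early rise in the error can therefore be a necessary feature of optimal training.

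### 4.3 Test prompts of polynomial length

Eigenvalues of non-symmetric matrices can be very sensitive to perturbations. One might therefore expect these gains to require test prompts whose length grows with $H$. The next theorem shows that they do not.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For any target $\Sigma$, any $n\ge1$ and any $h\ge3$, put*
$$k_0=d^C\Big(1+\frac{G^{d/(d-1)}}{\min(n,h)}\Big).$$
*There are $d-1$ tasks of rank two and hardness at most $h$ whose uniform prompt-level mixture satisfies the following. For each $m\ge d^C$, with probability at least $1-2\exp(-m/d^C)$,*
$$\mathcal E_k\le d^CH^3e^{-k/k_0}\qquad\text{for all }k\ge0.$$
*If $G\ge d^Cn$, the same bound is attainable under example-level mixing, using one additional rank-one task and non-uniform weights.*

Hence $O(k_0\log(H/\varepsilon))$ steps give error $\varepsilon$. When $h\ge n$, the scale $k_0$ matches the lower bound of Theorem 4.1(a) up to a factor $d^{O(1)}G^{1/(d-1)}$. This factor is polynomial in $d$ whenever $G\le d^{O(d)}$.

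## 5 Examples

**An exponential separation.** Let $\Sigma\propto\mathrm{diag}(1,\dots,1,2^{-d})$, so that $H\ge2^d$ and $G\le2d$. Let $n$ be polynomial in $d$. Training on the target, or on any commuting family of tasks, requires $\Omega(2^d/n)$ steps to reach error $1/4$. By Theorem 4.3, tasks of hardness at most $3$ reach it with polynomially many steps and test examples.

**Other spectra.** For $\sigma_i\propto2^{-i}$, $G$ is of order $\sqrt H$. For a power law $\sigma_i\propto i^{-\alpha}$, we have $H/G=(d^d/d!)^{\alpha/d}\le e^\alpha$. In that case Theorem 4.1(a) certifies that, for fixed $\alpha$, no mixture improves $1-\rho$ in (3.3) by more than a constant factor.

**An instance with two tasks.** Take prompt-level mixing with $d=3$, $n=9$ and $\Sigma=\mathrm{diag}(\frac12-s,\frac12,s)$, where $s=10^{-6}/3$. Mix the tasks
$$\tfrac45e_1e_1^\top+\tfrac15vv^\top,\qquad \tfrac{13}{20}e_1e_1^\top+\tfrac7{20}v'v'^\top$$
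with equal weights. Here $v$ and $v'$ are unit vectors along $e_2+(3-\alpha)e_3$ and $e_2+(2-\alpha)e_3$. On $e_1^\perp$,
$$\Gamma_\pi^{-1}=\begin{pmatrix}\alpha&1\\-(2-\alpha)(3-\alpha)&5-\alpha\end{pmatrix}.$$
The corresponding block of $\Gamma_\pi^{-1}\Sigma$ has determinant $10^{-6}$ and trace $\alpha/2+(5-\alpha)s$. Choose $\alpha\approx0.004$ so that the trace is $2\cdot10^{-3}$. Both eigenvalues of the block then equal $10^{-3}$, and the eigenvalue along $e_1$ is about $0.54$.

| Training data | $1/(1-\rho)$ |
|---|---|
| The target itself (hardness $3\cdot10^6$) | $\approx3.3\cdot10^5$ |
| The two tasks above (hardness at most $5$) | $1000$ |
| Infimum over all mixtures | $\approx57$ |

## 6 Conclusion

In this model, the smallest eigenvalue measures how hard a target is after training on tasks that share an eigenbasis. The geometric mean of the eigenvalues measures how hard it is after the best possible training, and two-skill tasks suffice to approach that optimum.

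Our results concern the population loss, noiseless labels and one linear attention layer. The tasks are tuned to the target, possibly with high precision, and we do not bound the number of training prompts or gradient steps. The exponent $C$ in Theorem 4.3 is large and has not been optimized. We leave open whether the factor $G^{1/(d-1)}$ there is necessary, and what the optimal rate is under example-level mixing when $\mu_*>1$.

## A Proofs of Theorems and Technical Lemmas

### A.1 Proof of Proposition 3.1

For $x\sim\mathsf N(0,\Lambda)$ with $\operatorname{tr}\Lambda=1$, Isserlis' formula gives $\mathbb E(xx^\top)^2=2\Lambda^2+\Lambda$. For $i\ne j$, the matrix $\mathbb E[x_ix_i^\top x_jx_j^\top]$ equals $M_2$ under prompt-level mixing and $M_1^2$ under example-level mixing. In both cases
$$\mathbb E\hat\Lambda^2=\tfrac1nM_1+\tfrac{n+1}n\big((1-\theta)M_1^2+\theta M_2\big)=\Gamma_\pi M_1\succ0 .$$
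So (3.2) is strictly convex, with minimizer $M_1(\mathbb E\hat\Lambda^2)^{-1}=\Gamma_\pi^{-1}$.

The matrix $Z_\pi$ is similar to the symmetric matrix
$$(1-\theta)M_1+\theta M_1^{-1/2}M_2M_1^{-1/2}.$$
Since $M_2-M_1^2=\sum_\ell\pi_\ell(\Lambda_\ell-M_1)^2\succeq0$, this matrix dominates $M_1$, which is positive definite with trace one. If all tasks have hardness at most $h$, then $M_2\succeq M_1/h$, so it also dominates $(\theta/h)I$. ∎

### A.2 Proof of Proposition 3.2

For (a), symmetry and Proposition 3.1 give $0\prec\Gamma_\pi^{-1}\preceq nI$. The matrix $\Gamma_\pi^{-1}\hat\Sigma$ has the eigenvalues of $\hat\Sigma^{1/2}\Gamma_\pi^{-1}\hat\Sigma^{1/2}\preceq n\hat\Sigma$, so one of them lies in $[0,n\hat\Sigma_{dd}]$. The Frobenius norm dominates the spectral radius, which gives the claim for $m=\infty$. For finite $m$, apply Markov's inequality to $\hat\Sigma_{dd}$, whose mean is $1/H$.

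For (b), put $R=\Gamma_\pi^{-1}\Sigma$ and $N=I-R$. From $\|Ne_i\|\le1$ we get $\|Re_i\|^2\le2R_{ii}$, so every $R_{ii}\ge0$. Since $\sum_iR_{ii}/\sigma_i=\operatorname{tr}\Gamma_\pi^{-1}\le dn$, it follows that $R_{dd}\le dn/H$. Telescoping gives
$$\|N^ke_d-e_d\|\le k\|Re_d\|\le k\sqrt{2dn/H},$$
and $\mathcal E_k\ge\|N^ke_d\|^2$ gives the claim.

For (c), either $\|N\|>1$ and $\mathcal E_1>1$, or the bound on $R_{dd}$ applies and $\mathcal E_1\ge(1-R_{dd})^2\ge(1-dn/H)_+^2$. ∎

### A.3 Proof of Theorem 4.1

The first lemma describes a family of preconditioners that data can teach.

**Lemma A.1.** *Let $0<z<1/2$. Suppose that a real matrix $\Gamma$ has orthonormal eigenvectors $u_1,u_2$ with eigenvalues $\gamma(1-z)$ and $\gamma(z)$, and that its other $d-2$ eigenvalues equal $\gamma(\theta z)$. Then $\Gamma$ is a limit of matrices $\Gamma_\pi$, where each $\pi$ consists of $d-1$ rank-two tasks of hardness at most $1/z$.*

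*Proof.* Let $U=\mathrm{span}(u_1,u_2)$ and $\Lambda_0=(1-z)u_1u_1^\top+zu_2u_2^\top$. Define $Z$ by
$$\Gamma=\gamma\big((1-\theta)\Lambda_0+\theta Z\big).$$
Then $Z$ agrees with $\Lambda_0$ on $U$. The map it induces on $\mathbb R^d/U$ has the single eigenvalue $z$.

Put $Z$ in real triangular form in a basis beginning with $u_1,u_2$. An arbitrarily small change of the last $d-2$ diagonal entries turns them into distinct numbers $z_3,\dots,z_d\in(z,1/2)$. It suffices to treat the perturbed matrix, which we still call $Z$. Let $v_3,\dots,v_d$ be its corresponding unit eigenvectors. The matrix $W=[u_1,u_2,v_3,\dots,v_d]$ is invertible.

Since $\dim U=2$, for each $i\ge3$ there is a unit vector $u_i\in U$ orthogonal to $v_i$. Define
$$\Lambda_i=(1-z_i)u_iu_i^\top+z_iv_iv_i^\top .$$
Give each $\Lambda_i$ weight $\varepsilon$, and give $\Lambda_0$ the remaining weight. With $D_0=\mathrm{diag}(1-z,z)$, we have for $r=1,2$
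$$M_r=W\Big[\big(D_0^r+O(\varepsilon)\big)\oplus\varepsilon\,\mathrm{diag}(z_3^r,\dots,z_d^r)\Big]W^\top .$$
The factor $\varepsilon$ in the second block cancels in $M_2M_1^{-1}$. As $\varepsilon\to0$, we therefore get $M_2M_1^{-1}\to Z$ and $M_1\to\Lambda_0$, as required. ∎

The second lemma finds a member of this family that equalizes all the speeds. It uses the following result.

**Theorem (Sourour, 1986).** *Let $K$ be an invertible real $r\times r$ matrix that is not a multiple of the identity. If real numbers $\xi_j,\xi_j'$ satisfy $\prod_{j=1}^r\xi_j\xi'_j=\det K$, then $K=XY$ for real matrices $X$ and $Y$ with eigenvalues $(\xi_j)$ and $(\xi_j')$ respectively.*

**Lemma A.2.** *Let $\Sigma\ne I/d$, and let $\gamma_1,\gamma_2,\gamma_3>0$ with $\gamma_1\ne\gamma_2$. Define $\mu>0$ by $\mu^d\gamma_1\gamma_2\gamma_3^{d-2}=\det\Sigma$. There is a real matrix $\Gamma$ with orthonormal eigenvectors for $\gamma_1$ and $\gamma_2$, and with all other eigenvalues equal to $\gamma_3$, such that every eigenvalue of $\Gamma^{-1}\Sigma$ equals $\mu$.*

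*Proof.* Choose three coordinates on which $\Sigma$ is not scalar. In their span, choose a unit vector $u$ that is not an eigenvector, and let $U$ be its orthogonal complement within that span. For $x\in U$ we can write $\Sigma x=Px+(b^\top x)u$, where $P$ is positive definite on $U$ and $0\ne b\in U$.

Choose an orthonormal basis $u_1,u_2$ of $U$ such that, for $D=\gamma_1u_1u_1^\top+\gamma_2u_2u_2^\top$ acting on $U$, the vectors $D^{-1}b$ and $P^{-1}b$ are independent. If $P^{-1}b$ is not parallel to $b$, take $u_1$ parallel to $b$. Otherwise take $u_1$ at angle $\pi/4$ to $b$.

For $f\in U$ put $P_f=P+fb^\top$. Then
$$\operatorname{tr}(P_fD^{-1})=\operatorname{tr}(PD^{-1})+b^\top D^{-1}f,\qquad \det(P_fD^{-1})=\det(PD^{-1})\,(1+b^\top P^{-1}f).$$
By independence, we can choose $f$ so that these equal $2\mu$ and $\mu^2$. Both eigenvalues of $P_fD^{-1}$ are then $\mu$.

Use the basis formed by $u_1,u_2,u-f$ and the other $d-3$ coordinate vectors. In this basis the linear map $\Sigma$ has upper left block $P_f$. Call its other blocks $Q_{12},Q_{21},Q_{22}$. The Schur complement $K=Q_{22}-Q_{21}P_f^{-1}Q_{12}$ is diagonal, and all its entries after the first are eigenvalues of $\Sigma$. Its determinant is
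$$\det K=\frac{\det\Sigma}{\mu^2\gamma_1\gamma_2}=(\mu\gamma_3)^{d-2},$$
so the first entry is positive too.

We can therefore write $K=XY$, where $X$ has only the eigenvalue $\mu$ and $Y$ has only the eigenvalue $\gamma_3$. Indeed, if $K$ is scalar it equals $\mu\gamma_3I$, and otherwise Sourour's theorem applies. Now
$$\begin{pmatrix}P_f&Q_{12}\\Q_{21}&Q_{22}\end{pmatrix}=\begin{pmatrix}P_fD^{-1}&0\\Q_{21}D^{-1}&X\end{pmatrix}\begin{pmatrix}D&DP_f^{-1}Q_{12}\\0&Y\end{pmatrix}.$$
Let $\Gamma$ be the linear map represented by the last factor. The first factor on the right represents $\Sigma\Gamma^{-1}$, which is similar to $\Gamma^{-1}\Sigma$ and has only the eigenvalue $\mu$. ∎

**Part (a).** Let $z_i$ be the eigenvalues of $Z_\pi$. By Proposition 3.1,
$$\det\Gamma_\pi=n^{-d}\prod_i\big(1+(n+1)z_i\big)\ge n^{-d}\Big(1+(n+1)\sum_iz_i\Big)\ge\frac{n+2}{n^d}.$$
Put $\xi=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)/d$. The AM–GM inequality gives $\det(\Sigma^{-1}\hat\Sigma)\le\xi^d$, so $0\le\det(\Gamma_\pi^{-1}\hat\Sigma)\le(\mu_*\xi)^d$. Some eigenvalue of $\Gamma_\pi^{-1}\hat\Sigma$ thus has modulus at most $\mu_*\xi$, and $\mathcal E_k\ge(1-\mu_*\xi)_+^{2k}$. For $m=\infty$ we have $\xi=1$. For finite $m$ we have $\mathbb E\xi=1$, and Markov's inequality applies.

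**Part (b).** For $z\in[0,1/2]$ define
$$\mu(z)=\Big(\frac{\det\Sigma}{\gamma(1-z)\,\gamma(z)\,\gamma(\theta z)^{d-2}}\Big)^{1/d}.$$
Let $0<z<1/2$. By the two lemmas and continuity of the spectral radius, mixtures of $d-1$ rank-two tasks of hardness at most $1/z$ approach the rate $|1-\mu(z)|$.

We have $\mu(0)=\mu_*$. If $\mu_*\le1$, let $z\to0$. If $\mu_*>1$ and $\theta=1$, then $\mu(1/2)<2/d<1$, so $\mu(z)=1$ for some $z\in(0,1/2)$. In both cases the rate matches part (a).

**Part (c).** Every eigenvalue of $\Gamma_\pi$ is at least $\gamma(1/h)=1/n_h$, so the determinant argument gives the lower bound. Since $\gamma(1-1/h)\le(h-1)\gamma(1/h)$, we have $\mu(1/h)\ge(h-1)^{-1/d}n_h/G$. If $\mu(1/h)\le1$, take $z=1/h$. Otherwise take $z\in(1/h,1/2)$ with $\mu(z)=1$. ∎

### A.4 Proof of Theorem 4.2

Choose $z\in(0,1/2)$ with $\mu(z)=1$, and put $\gamma_1=\gamma(1-z)$ and $\gamma_2=\gamma(z)$. Then $\gamma_1\gamma_2^{d-1}=\det\Sigma$. Expand
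$$\frac{(t-\gamma_1)(t-\gamma_2)^{d-1}}{\prod_i(t-\sigma_i)}=1-\sum_i\frac{c_i}{t-\sigma_i}.$$
Whenever $x_iy_i=c_i$ for all $i$, the matrix $\Gamma=\Sigma+xy^\top$ has characteristic polynomial $(t-\gamma_1)(t-\gamma_2)^{d-1}$. The matrix $N=I-\Gamma^{-1}\Sigma=\Gamma^{-1}xy^\top$ has rank at most one, and $1-\operatorname{tr}N=\det(I-N)=1$. Hence $N^2=0$. By Lemma A.1 and continuity, it remains to choose $x,y$ so that $\gamma_1$ and $\gamma_2$ have orthogonal eigenvectors.

Suppose first that some $\sigma_i$ equals $\gamma_1$ or $\gamma_2$. Then $c_i=0$, and we take $x_i=y_i=0$. The vector $e_i$ is an eigenvector for one of the two values, and the other has an eigenvector in the invariant subspace $e_i^\perp$.

Otherwise, $(\gamma_jI-\Sigma)^{-1}x$ is an eigenvector for $\gamma_j$. The inner product of these two vectors is
$$\sum_i\frac{x_i^2}{(\gamma_1-\sigma_i)(\gamma_2-\sigma_i)} .$$
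The $x_i$ may be any nonzero numbers, so it suffices to find denominators of both signs. The last one is positive, since $\sigma_d<1/n<\gamma_2$.

If none is negative, then no $\sigma_i$ lies in $[\gamma_2,\gamma_1]$. As $\sigma_2<1/2<\gamma_1$, this gives $\sigma_2,\dots,\sigma_d<\gamma_2$. The determinant identity then forces $\sigma_1>\gamma_1$ and $\sigma_1\sigma_2>\gamma_1\gamma_2$. But $\gamma_1+\gamma_2>1$, so
$$\sigma_1\sigma_2\le\sigma_1(1-\sigma_1)<\gamma_1(1-\gamma_1)<\gamma_1\gamma_2,$$
a contradiction. ∎

### A.5 Proof of Theorem 4.3

We need a factorization whose bounds do not depend on the condition number. It is proved in Section A.5.1.

**Lemma A.3.** *There is an absolute constant $C_0\ge1$ such that the following holds with $B=d^{C_0}$. Let $S$ be a positive diagonal matrix of size $L$, where $2\le L\le d$, with $\det S=1$ and no diagonal entry in $(1/B,B)$. Then there is a real matrix $R$ such that $S^{-1}R$ has only the eigenvalue $1$, and*
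$$\|R\|\le B,\qquad\|(\omega I+R)^{-1}\|\le B\quad\text{whenever }\operatorname{Re}\omega\ge0 .$$

**Step 1: separating the skills.** Put $\Delta=16B^3$ and $\ell_j=\log\sigma_j$. Choose a nonempty set $\mathcal J\subseteq\{2,\dots,d\}$ maximizing
$$\sum_{j\in\mathcal J}(\ell_j-\bar\ell_{\mathcal J})^2-2|\mathcal J|\log^2\Delta,$$
where $\bar\ell_{\mathcal J}$ is the mean over $\mathcal J$. Set $\tau=\exp\bar\ell_{\mathcal J}$ and $s_j=\sigma_j/\tau$ for $j\ge2$.

Adding an index $j$ raises the sum of squares by $\frac{|\mathcal J|}{|\mathcal J|+1}\log^2s_j$. Maximality therefore gives $s_j\in[\Delta^{-2},\Delta^2]$ for $j\notin\mathcal J$. If $|\mathcal J|\ge2$, removing $j$ lowers the sum by $\frac{|\mathcal J|}{|\mathcal J|-1}\log^2s_j$, so $s_j\notin(\Delta^{-1},\Delta)$ for $j\in\mathcal J$. If $|\mathcal J|=1$, we keep $\tau$ and replace $\mathcal J$ by the empty set.

In all cases $\prod_{j\in\mathcal J}s_j=1$, and hence
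$$\Delta^{-2}\bar\sigma\le\tau\le\Delta^2\bar\sigma,\qquad \bar\sigma:=(\sigma_2\cdots\sigma_d)^{1/(d-1)}\ge\max\{G^{-d/(d-1)},H^{-1}\}. \tag{A.1}$$
If $\mathcal J\ne\emptyset$, some $s_j\ge\Delta$. Since $\sigma_j\le1/2$ for $j\ge2$, this gives $\tau\le1/(2\Delta)$.

**Step 2: the preconditioner.** Let
$$\gamma_0=\max\{\gamma(1/h),\ \min(\Delta^2\tau,1/3)\},\qquad t=\tau/\gamma_0,\qquad\delta=\tfrac14\min\{t\Delta^{-2},1/(3d)\}.$$
Then $\gamma_0=\gamma(z)$ for some $z\in[1/h,1/3]$. If $\mathcal J\neq\emptyset$, we also have $t\le\max(\Delta^{-2},3\tau)\le1/(8B^3)$.

Define a block diagonal matrix $Q$ as follows. On the coordinates in $\mathcal J$ it equals $tR$, where $R$ comes from Lemma A.3 for $S=\mathrm{diag}(s_j)_{j\in\mathcal J}$. Its remaining diagonal entries are $r_1=\sigma_1/\gamma(1-z)$ and $r_j=\sigma_j/\gamma_0=ts_j$. All these scalars lie in $[4\delta,3/2]$. For $r_1$ this follows from $\sigma_1\ge1/d$ and $2/3\le\gamma(1-z)\le3$. For the others it follows from $\Delta^{-2}\tau\le\sigma_j\le\min(\Delta^2\tau,1/2)$.

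By construction,
$$\Gamma:=\Sigma^{1/2}Q^{-1}\Sigma^{1/2}=\gamma(1-z)\oplus\Gamma',$$
where $\Gamma'$ acts on $e_1^\perp$ and has only the eigenvalue $\gamma(z)$. Since $\gamma(1/h)\le3/\min(n,h)$, (A.1) gives
$$\frac1\delta\le d^{O(1)}\Big(1+\frac{\min\{G^{d/(d-1)},H\}}{\min(n,h)}\Big). \tag{A.2}$$

**Step 3: a resolvent bound.** Let $K(\nu)=((\nu-1)I+Q)^{-1}$. We claim that
$$\|K(\nu)\|\le1/\delta,\qquad\|K(\nu)Q\|\le2B^2\qquad\text{for }|\nu|\ge1-\delta. \tag{A.3}$$
For a scalar block $r$, this follows from $|\nu-1+r|\ge1-\delta-|1-r|\ge r/4\ge\delta$.

For the block $tR$, put $\omega=(\nu-1)/t$. A Neumann series gives $\|(\omega I+R)^{-1}\|\le2B$ if $\operatorname{Re}\omega\ge-1/(2B)$ or $|\omega|\ge2B$. One of these two conditions holds, since otherwise
$$|\nu|^2<1-t/B+4t^2B^2\le1-t/(2B)\le(1-\delta)^2 .$$
On this block, therefore, $\|K\|\le2B/t\le1/\delta$ and $\|KQ\|\le2B^2$.

**Step 4: the tasks.** The matrix $Z'=(n\Gamma'-I)/(n+1)$ has only the eigenvalue $z$. Perturb its real triangular form to obtain a matrix $Z''$ with distinct eigenvalues $z_j\in(z,1/2)$ and unit eigenvectors $v_j\perp e_1$, for $2\le j\le d$. Take the uniform mixture of the tasks
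$$\Lambda_j=(1-z_j)e_1e_1^\top+z_jv_jv_j^\top .$$
They have hardness at most $h$. The computation in Lemma A.1 gives
$$M_2M_1^{-1}=\frac{\sum_j(1-z_j)^2}{\sum_j(1-z_j)}\oplus Z''.$$
Thus $\Gamma_\pi\to\Gamma$ as $Z''\to Z'$. Fix $Z''$ so close to $Z'$ that $\Sigma^{1/2}\Gamma_\pi^{-1}\Sigma^{1/2}=Q(I+E_0)$ with $\|E_0\|\le1/(12B^2)$.

**Step 5: the test prompt.** For $m\ge d$, the singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt d+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $m\ge10^4B^4d$ and $u=\sqrt m/(100B^2)$. On this event, $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=I+E_1$ with $\|E_1\|\le1/(12B^2)$. Consequently
$$\hat N:=\Sigma^{1/2}(I-\Gamma_\pi^{-1}\hat\Sigma)\Sigma^{-1/2}=I-Q(I+E),\qquad\|E\|\le1/(4B^2).$$
By (A.3), the resolvent $(\nu I-\hat N)^{-1}=(I+KQE)^{-1}K$ exists and has norm at most $2/\delta$ for all $|\nu|\ge1-\delta$. Cauchy's formula on the circle $|\nu|=1-\delta$ gives $\|\hat N^k\|\le(2/\delta)e^{-k\delta}$. Hence
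$$\mathcal E_k\le4dH\delta^{-2}e^{-2k\delta}.$$
Together with (A.2), this proves the claim for prompt-level mixing.

**Example-level mixing.** Assume $G\ge\Delta^4n$. Since $\bar\sigma\le1/G$, (A.1) gives $\Delta^2\tau\le1/n$. In Step 2, take $\gamma_0=\gamma(\theta/3)=5/(3n)$ and replace $\gamma(1-z)$ by $\gamma(1)$. The bounds on $t$ and on the $r_j$, as well as (A.2) and (A.3), still hold. In Step 4, take $z=1/3$ and $Z'=(n\Gamma'-I)/(\theta(n+1))$, and add the task $e_1e_1^\top$ with weight tending to one. Then $Z_\pi\to1\oplus\theta Z''$, so $\Gamma_\pi$ again approximates $\Gamma$. Step 5 is unchanged. ∎

#### A.5.1 Proof of Lemma A.3

We couple two triangular blocks by a rank-one term. One block carries the large entries of $S$, and the other carries the small ones. Implied constants below are absolute, and $C_0$ is taken sufficiently large.

Order the entries so that $s_1,\dots,s_p\ge B$ and $s_{p+1},\dots,s_{p+q}\le1/B$. Here $p+q=L$, and $p,q\ge1$ because $\det S=1$. Set
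$$T=4d^3,\qquad a_j=\frac T{s_j},\qquad b_j=\frac1{Ts_{p+j}},\qquad\zeta=T^{(p-q)/L},\qquad\eta=\frac{T^2}B .$$
Then $\prod_{j\le p}a_j\prod_{j\le q}b_j=\zeta^L$ and $1/T\le\zeta\le T$. Also $a_j\le\eta\zeta$ and $b_j\ge\zeta/\eta$. We may assume $d\eta\le1/4$.

**An expansion.** Define
$$\Phi_i(\omega)=\prod_{j\le i}\frac{a_j}{\omega+a_j},\qquad\Psi_i(\omega)=\prod_{j\le i}\frac{\omega}{\omega+b_j},\qquad \Pi(\omega)=\frac{(\omega+\zeta)^L}{\prod_{j\le p}(\omega+a_j)\prod_{j\le q}(\omega+b_j)},$$
with $\Phi_0=\Psi_0=1$. The functions $1,\Phi_1,\dots,\Phi_p,\Psi_1,\dots,\Psi_q$ are linearly independent, because each one after the first introduces a new pole or raises the order of a pole. They therefore span the $(L+1)$-dimensional space of rational functions with the denominator of $\Pi$ and numerator of degree at most $L$. So there are real coefficients with
$$\Pi=\beta_0+\sum_{i=1}^p\alpha_i\Phi_i+\sum_{i=1}^q\beta_i\Psi_i. \tag{A.4}$$
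Letting $\omega\to\infty$ gives $\sum_{i\ge0}\beta_i=1$.

Multiply (A.4) by the polynomial $1/((\omega+a_i)\Phi_i)$ and integrate over $|\omega|=\zeta/d$. This circle encloses every $-a_j$ and no $-b_j$. The terms coming from $1$, from the $\Psi_l$, and from $\Phi_l$ with $l<i$ are analytic inside it. Those coming from $\Phi_l$ with $l>i$ have all their poles inside and decay at least as fast as $\omega^{-2}$. All these terms integrate to zero.

Write $\Pi=\Phi_pf$, where $f(\omega)=(1+\omega/\zeta)^L/\prod_j(1+\omega/b_j)$. We obtain
$$\alpha_i=\frac1{2\pi\mathrm i}\oint\frac{f(\omega)}{\omega+a_i}\prod_{j=i+1}^p\frac{a_j}{\omega+a_j}\,\mathrm d\omega .$$
On the circle, $|f|\le4$ and $|\omega+a_j|\ge\zeta/(2d)$. Hence $|\alpha_i|\le8(2d\eta)^{p-i}$. Moreover $\alpha_p=f(-a_p)=1+O(d\eta)$.

The substitution $\omega\mapsto\zeta^2/\omega$ preserves the form of $\Pi$ and exchanges the two families. The new parameters $a'_j=\zeta^2/b_j$ and $b'_j=\zeta^2/a_j$ satisfy the same conditions as the old ones. The same estimates therefore hold for $\beta_1,\dots,\beta_q$. Using $\sum_{i\ge0}\beta_i=1$ to bound $\beta_0$, we get
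$$|\alpha_p-1|+|\beta_q-1|+\sum_{1\le i<p}|\alpha_i|+\sum_{0\le i<q}|\beta_i|=O(d\eta). \tag{A.5}$$

**The matrix.** Let $J$ denote the lower shift matrix of the appropriate size, and put
$$R_0=T(I_p-J)\ \oplus\ T^{-1}(I_q-J)^{-1},\qquad x=(Te_1,\ T^{-1}\mathbf 1_q).$$
Checking row by row gives
$$(R_0+\omega S)^{-1}x=(\Phi_1,\dots,\Phi_p,\ \Psi_0-\Psi_1,\dots,\Psi_{q-1}-\Psi_q). \tag{A.6}$$
Let $y_i=\alpha_i$ for $i\le p$ and $y_{p+i}=-\sum_{l\ge i}\beta_l$ for $1\le i\le q$. Then (A.4) and (A.6) give $1+y^\top(R_0+\omega S)^{-1}x=\Pi(\omega)$. For $R_1=R_0+xy^\top$, it follows that
$$\det(R_1+\omega S)=\det(R_0+\omega S)\,\Pi(\omega)=(\omega+\zeta)^L .$$
Thus $S^{-1}R_1$ has only the eigenvalue $\zeta$.

**The resolvent.** Let $\operatorname{Re}\omega\ge0$, and put $\phi=T/(\omega+T)$ and $\psi=\omega/(\omega+1/T)$. Identity (A.6) also holds with $I$ in place of $S$, and with $\phi^i,\psi^i$ in place of $\Phi_i,\Psi_i$. Both $\phi$ and $\psi$ lie in the disc $|\xi-1/2|\le1/2$. By (A.5),
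$$F(\omega):=1+y^\top(R_0+\omega I)^{-1}x=\phi^p+\psi^q+O(d\eta).$$

For $\xi$ in this disc and $1\le j\le d$, we have $|1+\xi^j|\ge d^{-2}$. Indeed, if $\xi=0$ or $|\arg\xi|\le\pi/(2d)$, then $\operatorname{Re}\xi^j\ge0$. Otherwise $|\xi|\le\cos(\pi/(2d))\le1-d^{-2}$.

If $|\omega|\le1$ then $|\phi^p-1|\le d/T$, and if $|\omega|\ge1$ then $|\psi^q-1|\le d/T$. In either case $|\phi^p+\psi^q|\ge3/(4d^2)$. Since $d\eta=16d^{7-C_0}$, we conclude that $|F(\omega)|\ge1/(2d^2)$.

The two blocks of $(R_0+\omega I)^{-1}$ are
$$\frac1{\omega+T}\sum_{i=0}^{p-1}\phi^iJ^i\qquad\text{and}\qquad\frac{I-J}{\omega+1/T}\sum_{i=0}^{q-1}\psi^iJ^i,$$
so its norm is at most $2dT$. The Sherman–Morrison formula gives
$$(R_1+\omega I)^{-1}=(R_0+\omega I)^{-1}-\frac{(R_0+\omega I)^{-1}xy^\top(R_0+\omega I)^{-1}}{F(\omega)}.$$
We have $\|x\|\le2T$, $\|y\|=O(\sqrt d)$ and $\|R_0\|\le2T$. Hence $\|R_1\|$ and $\|(R_1+\omega I)^{-1}\|$ are bounded by a fixed power of $d$ that does not depend on $C_0$. Since $1/T\le\zeta\le T$, the matrix $R=R_1/\zeta$ has all the required properties once $C_0$ is large enough. ∎

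## References

- Y. Cai and Y. Cao (2026). Transformers with CoT discover heavy-ball acceleration through training. arXiv:2610.31089.
- F. Chen, L. Lovász and I. Pak (1999). Lifting Markov chains to speed up mixing. *STOC*.
- K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I.
- A. Eberle and F. Lörler (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.
- J. Huang, Z. Wang and J. D. Lee (2025). Transformers learn to implement multi-step gradient descent with chain of thought. *ICLR*.
- C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu (1993). Accelerating Gaussian diffusions. *Annals of Applied Probability* 3.
- A. Javanmard, B. Mirzasoleiman and V. Mirrokni (2025). Understanding the role of training data in test-time scaling. arXiv:2510.03605.
- A. Javanmard, B. Mirzasoleiman and V. Mirrokni (2026). Theoretical perspectives on data quality and synergistic effects in pre- and post-training reasoning models. arXiv:2603.01293.
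- T. Lelièvre, F. Nier and G. A. Pavliotis (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *Journal of Statistical Physics* 152.
- M. I. Letey, J. A. Zavatone-Veth, Y. M. Lu and C. Pehlevan (2025). Pretrain-test task alignment governs generalization in in-context learning. arXiv:2509.26551.
- A. R. Sourour (1986). A factorization theorem for matrices. *Linear and Multilinear Algebra* 19.
- K. Takanami and C. Pehlevan (2026). An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217.
- W. M. Wonham (1967). On pole assignment in multi-input controllable linear systems. *IEEE Transactions on Automatic Control* 12.
- R. Zhang, S. Frei and P. L. Bartlett (2024). Trained transformers learn linear models in-context. *Journal of Machine Learning Research* 25.
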